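# Restoring Feasibility Costs Almost Linearly in the Curvature for Every Condition Number Above One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact penalty and barrier methods converge globally under a compactness assumption if the generalized gradients of the constraint violation stay away from zero at infeasible points. We ask how fast any method can reduce the violation under these hypotheses. After scaling, suppose that these gradients have norms between 1 and κ, and that the r-th derivative of the constraints has Lipschitz constant $M^r$. Standard methods halve the violation in $O(M)$ evaluations, and two evaluations suffice if κ = 1. We prove that, for every κ > 1 and every r ≥ 1, every randomized local method needs $M^{1-o(1)}$ evaluations in the worst case, in dimension at least $M^4$. This holds already for one smooth equality or inequality. We also give a deterministic method that needs only $O(\kappa M/\sqrt{\log M})$ evaluations, so the term o(1) cannot be removed. As a consequence, the known lower bounds for finding ε-stationary points in high dimension remain true, up to o(1) in the exponent, for functions whose gradient norm never exceeds 1.001ε.

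**Key Words.** Constrained optimization, Exact penalty methods, Constraint qualifications, Evaluation complexity, Search with lies.

**AMS Classification.** 90C30, 90C60, 65K05.

## 1. Introduction

Di Pillo and Facchinei [5] showed that a Lipschitz program is equivalent to the unconstrained minimization of a barrier function under two assumptions. A perturbation of the feasible set must be compact, and the generalized gradients of the constraint violation must be bounded away from zero at its infeasible points. Under the same assumptions, and with smooth equality constraints, their algorithm models converge to KKT points with a penalty parameter that is eventually constant. These assumptions involve first derivatives only. It is natural to ask how far they also control the work needed.

The known complexity bounds involve curvature. Let Δ be the initial violation, σ the lower bound on its gradients, and H the Lipschitz constant of the Jacobian. Gauss–Newton and exact penalty techniques reduce the violation in $O(M)$ evaluations, where $M=H\Delta/\sigma^2$ (see [3] and [11], and [1] for higher order models). Lower bounds of this order were proved for stationary points in [2] and for Polyak–Łojasiewicz functions in [14]. For feasibility, they were proved for deterministic first-order methods in [13].

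These lower bounds place no restriction on the condition number κ, the ratio of the Lipschitz constant of the violation to σ. In the construction of [2], the corresponding ratio is of order $\sqrt M$. There is a geometric reason for this. Such constructions force M orthogonal steps of equal length and equal gain, and the resulting displacement is only $\sqrt M$ times the length of one step. If κ is bounded, every steepest descent path is nearly straight at most scales, and one may hope to extrapolate it.

For bounded κ less is known. Kornowski and Shamir [9] proved a lower bound, exponential in the dimension, for nonsmooth functions with a sufficiently large constant ratio. It does not address the dependence on curvature. Guille-Escuret et al. [6] proposed upper bounds on the gradient as a substitute for smoothness. Under two-sided Polyak–Łojasiewicz bounds, their rate requires star-convexity.

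In this paper we determine the exponent of M for every condition number and every order of smoothness. Let $Q_r(\kappa,M)$ be the dimension-free number of evaluations needed to halve the violation. We show that $Q_r(1,M)\le2$, whereas for all κ > 1, δ > 0, and all sufficiently large M,

$$M^{1-\delta}\ \le\ Q_r(\kappa,M)\ \le\ \frac{C\kappa M}{\sqrt{\log M}}, \tag{1}$$

with C an absolute constant. Thus extrapolation does beat the standard methods for every fixed κ. However, no choice of penalty function, updating rule, or unconstrained solver gains a power of M, even for κ = 1.001.

The main new idea is to organize the hard constraint as a search with lies. The constraint asks, at finer and finer scales, how many hidden directions the algorithm has discovered. The query point may understate this number, but each understatement contributes a fixed amount to the part of the gradient that can safely be disclosed. The weighting argument for search with lies is classical [12]. We take zero-chains and random rotations from [2], and the use of perturbations at separated scales to control first derivatives goes back to Nash [10].

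Section 2 defines the problem class and Section 3 derives the elementary bounds. Sections 4 and 5 contain the construction. The two inequalities in (1) are proved in Sections 6 and 7.

We use the following notation.

$|\cdot|$ is the Euclidean norm, or the induced norm of a multilinear map. $\nabla^s$ is the derivative of order s, and $\partial v$ is Clarke's generalized gradient [4].

$\chi$ is a fixed nonincreasing $C^\infty$ function, equal to 1 on $(-\infty,0]$, to 0 on $[1,\infty)$, and strictly between these values elsewhere. We put $\chi_{a,b}(t):=\chi((t-a)/(b-a))$.

$\psi$ is the odd function with $\psi'(t)=\chi_{1/2,1}(|t|)$. Hence $|\psi|\le1$, and $\psi(t)=t$ for $|t|\le 1/2$.

## 2. Problem Formulation and Basic Definitions

Consider the program

$$\text{(P)}\qquad \min f(x),\qquad g(x)\le0,\quad h(x)=0,\qquad x\in\mathbb R^n,$$

with constraint violation $v(x):=\|g_+(x),h(x)\|_q$. The barrier function of [5] is $f+\varepsilon^{-1}v/(\alpha-v)$, defined where $v<\alpha$. We normalize α = 2 and start at the origin. Let r ≥ 1 be an integer, and let κ ≥ 1 and M ≥ 2.

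**Assumption B1.** The set $\{v\le2\}$ is compact, and $v(0)\le1$.

**Assumption B2.** The function v is κ-Lipschitz, and $|\xi|\ge1$ whenever $\xi\in\partial v(x)$ and $0<v(x)\le2$.

**Assumption B3.** The r-th derivative of $(g,h)$, as a map from Euclidean space to $\ell_q$, is $M^r$-Lipschitz.

A *query* at x returns the germs of the problem functions at x, and in particular all their derivatives. A *local algorithm* chooses each query as a measurable function of the previous answers and a random seed. Its output is counted as a query.

**Definition 1.** $Q_r(\kappa,M)$ is the least Q with the following property. In every dimension some local algorithm, on every program satisfying B1–B3, queries a point with $v\le1/2$ among its first Q queries with probability at least 1/2.

## 3. Discussion of the Assumptions

Assumptions B1 and B2 are quantitative forms of Assumptions A1 and A2 of [5], and imply them. The normalization is only a change of units. Initial violation Δ, gradient lower bound σ, and Lipschitz constant H of the r-th derivative correspond to

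$$M=\Delta H^{1/r}\sigma^{-(r+1)/r}.$$

The following facts are standard.

**Proposition 1.** *Let B1–B3 hold, and put $\mu:=1/(4M)$.*

(i) *If $0<\rho\le v(x)\le1$, some y satisfies $|y-x|\le\rho$ and $v(y)\le v(x)-\rho$.*

(ii) *If $1/2<v(x)\le1$, one query at x yields y with $|y-x|\le2\mu$ and $v(y)\le v(x)-\mu$.*

(iii) $Q_r(1,M)\le2$.

*Proof.* (i) For $0<s<1$, let y minimize $v+s|\cdot-x|$ on the closed ball of radius ρ about x. By B2, either $v(y)=0$ or y lies on the boundary. In both cases $v(y)\le v(x)-s\rho$. Let $s\uparrow1$.

(ii) Take $\rho=2\mu$, and minimize on this ball the violation of the Taylor polynomials of degree r of the constraints. This model differs from v by at most $M^r\rho^{r+1}/(r+1)!\le\rho/4$. By (i), its minimizer reduces v by at least ρ/2.

(iii) Suppose $v(0)>0$. The convex set $\partial v(0)$ lies on the unit sphere, so v is differentiable at 0. By (i), a feasible point lies within distance $v(0)$ of the origin. As v is 1-Lipschitz, it decreases at unit rate on the segment to this point, which must therefore be $-v(0)\nabla v(0)$. □

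We call the move in (ii) a *basic step*. Repeating it gives $Q_r(\kappa,M)\le\lceil2M\rceil+1$.

## 4. A Chain with Bounded Gradient

We first construct a function that discloses its coordinates one at a time. Its condition number is large, but does not depend on the number of coordinates.

**Proposition 2.** *For every δ > 0 there is a constant K ≥ 1 and an increasing sequence of integers L, with bounded consecutive ratios, for each of which some $F\in C^\infty(\mathbb R^L)$ has these properties:*

(i) *$|F|\le L^{1+\delta}$, and $\partial_iF(x)=0$ if $|x_i|\ge L^{1+\delta}$.*

(ii) *$|\nabla F|\le K$ everywhere, and $|\nabla F(x)|\ge1$ if $x_L=0$.*

(iii) *$\partial_iF(x)=0$ if $i\ge2$ and $x_l=0$ for all $l\ge i-1$.*

(iv) *Near each point, F depends on $O(\log L)$ coordinates. For each s ≥ 1, $|\nabla^sF|$ is bounded independently of L.*

*Proof.* Let φ be the odd function with $\varphi'(t)=(1-\chi_{1/2,1}(|t|))\chi_{2,3}(|t|)$, and put $\beta(t):=1-\chi_{1,2}(|t|)$. For an integer ℓ ≥ 2 and $y\in\mathbb R^\ell$, let

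$$A(y):=\sum_{i=1}^\ell\varphi'(y_i)^2 .$$

Where A < 1, no $|y_i|$ lies in [1,2]. Hence $i(y):=1+\max\{i:|y_i|>2\}$, with $\max\emptyset=0$, is locally constant there. For $i=1,\dots,\ell$ define

$$W_i(y):=(1-A)\chi_{1/4,1/2}(A)\quad\text{if } A<1 \text{ and } i(y)=i,$$

and $W_i(y):=0$ otherwise. These functions are smooth and have disjoint supports. On the support of $W_i$ we have $|y_i|<1$ and

$$A\le1-W_i^2\le C_0A,\qquad |\nabla W_i|\le C_0\sqrt A, \tag{2}$$

where $C_0\ge1$ does not depend on ℓ. Put $c:=1/(4C_0)$ and $\lambda:=4\ell/c$. Fix ℓ so large that $\lambda<\ell^{1+\delta}$.

Let $L_0:=0$, $F_0:=0$, and $L_{k+1}:=\ell(L_k+1)$. List the coordinates of $\mathbb R^{L_{k+1}}$ as $(x^1,y_1,\dots,x^\ell,y_\ell)$, with $x^i\in\mathbb R^{L_k}$, and set

$$F_{k+1}:=\sum_i\varphi(y_i)+\sum_iW_i(y)\left[\lambda^{-1}F_k(\lambda x^i)+cB_iy_i\right]. \tag{3}$$

Here $B_i:=\beta(t_i)$, where $t_i$ is the last coordinate of $\lambda x^i$. For k = 0 we put $B_i:=1$. By induction $|F_k|\le4\ell$, and the bracket is at most 2c in absolute value on the support of $W_i$.

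*Bounds on the gradient.* Where all $W_i$ vanish, the gradient is $\varphi'(y):=(\varphi'(y_i))_i$ in the y coordinates and zero elsewhere. This is the case if $A\ge1/2$ or $|y_\ell|\ge1$. Otherwise exactly one $W_i$ is positive. With $e_i$ and $e_{L_k}$ denoting coordinate vectors, (2) then gives

$$\nabla_yF_{k+1}=\varphi'(y)+cW_iB_ie_i+\text{err},\qquad |\text{err}|\le\sqrt A/2, \tag{4}$$

$$\nabla_{x^i}F_{k+1}=W_i\left[\nabla F_k(\lambda x^i)+c\lambda y_i\beta'(t_i)e_{L_k}\right]. \tag{5}$$

If $B_i>0$, then k = 0 or $|t_i|>1$. Thus $|\nabla F_k(\lambda x^i)|\le\sqrt\ell$, and (4) and (5) are bounded in terms of ℓ alone. If $B_i=0$, then $\beta'(t_i)=0$ and

$$|\nabla F_{k+1}|^2\le\tfrac94A+(1-A)|\nabla F_k(\lambda x^i)|^2.$$

It follows that $|\nabla F_k|$ is bounded uniformly in k.

Choose $b\in(0,1)$ so that $\beta(t)<b$ implies $c\lambda|\beta'(t)|\le1/2$, and put $c_1:=\min\{c^2b^2/4,\ 1/(4C_0)\}$. We show by induction that $|\nabla F_{k+1}|^2\ge c_1$ when $|y_\ell|\le1$. This is clear if $A\ge1/2$. Otherwise some $W_i$ is positive. Since $\varphi'(y)+cW_iB_ie_i$ is a sum of nonnegative vectors, (4) yields

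$$|\nabla_yF_{k+1}|^2\ge(A+c^2W_i^2B_i^2)/4.$$

There are three cases.

- If $B_i\ge b$, this is at least $A/4+c_1W_i^2$.
- If $0<B_i<b$, then $1<|t_i|<2$. The last partial derivative of $F_k$ is then 1, so the last entry of (5) is at least $W_i/2$.
- If $B_i=0$, the induction hypothesis shows that (5) has squared norm at least $c_1W_i^2$.

In each case $|\nabla F_{k+1}|^2\ge A/4+c_1W_i^2\ge c_1$, by (2).

*The chain property.* Suppose that a coordinate, its predecessor, and all later coordinates vanish. If the coordinate is $y_i$, the partial derivative is $cW_iB_i$. Here $B_i=0$ for k ≥ 1, and $W_i=0$ for k = 0. If it is the first coordinate of $x^i$, then $y_{i-1}=0$, so $W_i=0$. For the other coordinates of $x^i$, use (5) and induction.

*Conclusion.* By (3), $F_k$ depends locally on at most kℓ coordinates. Its partial derivative in a coordinate of absolute value at least 3 is zero. Let $a_{s,k}:=\sup|\nabla^sF_k|$. For s ≥ 2, Leibniz's rule gives

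$$a_{s,k+1}\le\lambda^{s-1}a_{s,k}+C_{s,\ell}\Big(1+\sum_{1\le s'<s}a_{s',k}\Big).$$

By induction on s, $a_{s,k}=O(\lambda^{(s-1)k})$. Take $L:=L_k\ge\ell^k$ and $F(x):=c_1^{-1/2}\lambda^kF_k(x/\lambda^k)$. Then (i)–(iv) hold for all large k. □

## 5. A Chain with Almost Constant Gradient Norm

Fix $\delta\in(0,1/10)$, and let K, L, and F be as in Proposition 2. Fix integers m and $D\ge m/\delta$, with m so large that $\eta:=K^2/m$ is small. Only L will tend to infinity. Put

$$N:=\lfloor2^{-D}L^{D-m}\rfloor,\qquad \gamma:=L^\delta,\qquad R_j:=L^{3\delta+(D-j)(1+3\delta)}\quad(0\le j\le D).$$

Then $R_D=\gamma^3$ and $L^{1+\delta}R_j=R_{j-1}/\gamma^2$.

We start from a linear function. At each scale $R_j$, j ≥ 1, we add small copies of F in new variables, and then remove the resulting excess in the gradient norm. The excess is taken from the coordinates that are to be disclosed last.

The order of disclosure comes from the next proposition, a form of the weighting argument for search with lies [12]. Words have letters in $\{1,\dots,L\}$, and $|\nu|$ is the length of the word ν.

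**Proposition 3.** *To each word ν with $|\nu|<D$ one can assign numbers $0=\tau_{\nu,0}<\dots<\tau_{\nu,L}=N$ such that the following holds. Let $i_1\cdots i_D$ be a word, let $\nu_j:=i_1\cdots i_{j-1}$, and let $0\le t\le N-1$. If $\tau_{\nu_j,i_j-1}\le t$ for all j, then $\tau_{\nu_j,i_j}\le t+1$ for at least m values of j.*

*Proof.* Attach the density 1 on [0,N] to the empty word. Given the density of ν, let the $\tau_{\nu,i}$ divide its mass into L equal parts. Obtain the density of νi by multiplying it by 1/L outside $[\tau_{\nu,i-1},\tau_{\nu,i}]$. Each letter multiplies the total mass by at most 2/L, so the final mass is at most $N(2/L)^D\le L^{-m}$.

If exactly k indices satisfy $\tau_{\nu_j,i_j}\le t+1$, the final density is at least $L^{-k}$ on $[t,t+1]$. Hence k ≥ m. □

For each word ν with $|\nu|<D$, introduce a block of variables $y^\nu\in\mathbb R^L$. Give its i-th coordinate the *release time* $\lceil\tau_{\nu,i}\rceil$. Add m further coordinates with release time N + 1, and let w be the unit vector equal to $m^{-1/2}$ on these and zero elsewhere. The total number of coordinates is $d\le2L^D+m$.

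Write $T_z$ for the release time of the coordinate z, and order the coordinates so that $T_z$ is nondecreasing. Let $P_t$ be the orthogonal projection onto the coordinates with $T_z\le t$.

We write $\tilde O(X)$ for a quantity bounded by $C(\log L)^CX$. The constant C is independent of L and of the point, but may depend on δ, m, D, and the order of a derivative. A family of smooth functions *has scale R* if the following conditions hold:

- near each point only $\tilde O(1)$ members are not identically zero, and these depend on only $\tilde O(1)$ coordinates;
- all derivatives of order s ≥ 0 are $\tilde O(R^{-s})$.

This property is preserved by a fixed number of sums, products, and compositions with fixed smooth functions, in the ways used below. A family of scale R, regarded as a vector, changes by $\tilde O(\|y-y'\|_\infty/R)$ between y and y′.

**Proposition 4.** *There are $V_D\in C^\infty(\mathbb R^d)$ and a vector field ξ of scale $\gamma^2$ such that:*

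(i) *$V_D(y)=\langle w,y\rangle+\tilde O(R_0/\gamma^2)$ and $\nabla V_D=\xi+\tilde O(1/\gamma)$. Moreover, $V_D$ depends locally on $\tilde O(1)$ coordinates, and $\nabla^sV_D=\tilde O(1)$ for s ≥ 1.*

(ii) *$1\le|\xi|^2\le1+4\eta$, and $\xi_z(y)=w_z$ if $|y_z|\ge R_0/\gamma^2$.*

(iii) *If $y=P_ty$ for an integer $0\le t\le N-1$, then $|P_{t+1}\xi(y)|\ge1$.*

*Proof.* For $|\nu|=j-1$ put $u^\nu(y):=\nabla F(y^\nu/R_j)$, regarded as a vector supported on block ν. Fix a smooth positive function Γ with $\Gamma(s)=s^{-1/2}$ for s ≥ 1. Define weights by

$$\omega_\emptyset:=1,\qquad \omega_{\nu i}:=\omega_\nu\,u^\nu_i\,\Gamma(|u^\nu|^2).$$

By Proposition 2(iv), the family $(\omega_\nu)_{|\nu|=j}$ has scale $R_j$.

Start from $V_0:=\langle w,y\rangle$ and $\xi^0:=w$. For $j=1,\dots,D$, with sums over $|\nu|=j-1$, set

$$a_j:=m^{-1/2}\chi_{1+2\eta,1+3\eta}(|\xi^{j-1}|^2),\qquad \zeta^j:=\xi^{j-1}+a_j\sum_\nu\omega_\nu u^\nu,$$

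$$\rho^j_z:=\chi_{1,1+\eta}\Big(\sum_{z'<z}(\zeta^j_{z'})^2\Big),\qquad \xi^j_z:=\zeta^j_z\left[1-(1-\rho^j_z)\psi'(\gamma y_z/R_j)\right],$$

$$V_j:=V_{j-1}+a_j\sum_\nu\omega_\nu R_jF(y^\nu/R_j)-\sum_z\zeta^j_z(1-\rho^j_z)\frac{R_j}{\gamma}\psi(\gamma y_z/R_j). \tag{6}$$

Finally let $\xi:=\xi^D$.

(i) By induction, $\zeta^j$ and $(\zeta^j_z(1-\rho^j_z))_z$ have scale $R_j$, and $\xi^j$ has scale $R_j/\gamma$. Differentiating the factors containing F and ψ in (6) produces exactly $\xi^j-\xi^{j-1}$. It remains to bound the terms obtained by differentiating their coefficients.

In the first sum, the coefficients $a_j\omega_\nu$ have scale $R_{j-1}/\gamma$ and multiply functions bounded by $R_{j-1}/\gamma^2$. In the second, the coefficients have scale $R_j$ and multiply functions bounded by $R_j/\gamma$. Each sum has locally $\tilde O(1)$ terms, so both errors are $\tilde O(1/\gamma)$. The same bounds and Leibniz's rule give the other assertions of (i).

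(ii) The vector added to $\xi^{j-1}$ is supported on new coordinates. Its squared norm is at most $m^{-1}K^2\sum_\nu\omega_\nu^2$. We choose Γ so that also $s\Gamma(s)^2\le1$ for s ≥ 0. Then $\sum_\nu\omega_\nu^2\le1$, and the addition has squared norm at most η. It vanishes if $|\xi^{j-1}|^2\ge1+3\eta$. Moreover,

$$\rho^j_z|\zeta^j_z|\le|\xi^j_z|\le|\zeta^j_z|. \tag{7}$$

Hence $|\xi^j|^2\le1+4\eta$, and $(\zeta^j_z)^2\le\eta$ for every z.

The definition of $\rho^j_z$ now gives, for every initial segment I of the coordinates,

$$\min\Big\{1,\sum_{z\in I}(\zeta^j_z)^2\Big\}\le\sum_{z\in I}(\rho^j_z\zeta^j_z)^2\le1+2\eta. \tag{8}$$

Taking all coordinates in (7) and (8) gives $|\xi^j|\ge1$.

If $|y_z|\ge R_0/\gamma^2$, then all factors $\psi'(\gamma y_z/R_j)$ vanish. So does the z entry of every $u^\nu$, by Proposition 2(i). Thus $\xi_z=w_z$.

(iii) Call z *early* if $T_z\le t+1$, and suppose that $|P_{t+1}\xi(y)|<1$. By (7) and (8), the minimum of 1 and the norm of the early part is nondecreasing along $\xi^0,\zeta^1,\xi^1,\dots,\xi^D$. So the early part of every $\zeta^j$ has norm less than 1. Consequently $\rho^j_z=1$ for all early z, and no early entry is ever reduced.

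Every other coordinate has $y_z=0$. Thus $\xi^j_z=\rho^j_z\zeta^j_z$ for all z, and (8) shows that $a_j=m^{-1/2}$ for all j. Therefore

$$|P_{t+1}\xi(y)|^2=\frac1m\sum_{|\nu|<D}\ \sum_{i:\,\tau_{\nu,i}\le t+1}\omega_\nu^2(u^\nu_i)^2. \tag{9}$$

The last coordinate of every block has release time N > t, so $|u^\nu|\ge1$. Hence

$$\sum_i\omega_{\nu i}^2=\omega_\nu^2,\qquad \omega_\nu^2(u^\nu_i)^2\ge\omega_{\nu i}^2.$$

The squared weights thus define a probability distribution on words $i_1\cdots i_D$. The right side of (9) is at least $m^{-1}$ times the expected number of j with $\tau_{\nu_j,i_j}\le t+1$.

For a word of positive probability, $u^{\nu_j}_{i_j}\ne0$ for all j. By Proposition 2(iii), either $i_j=1$ or $y^{\nu_j}_l\ne0$ for some $l\ge i_j-1$. In both cases $\tau_{\nu_j,i_j-1}\le t$. Proposition 3 now shows that (9) is at least 1, a contradiction. □

At a point $y=P_ty$, the entries of ξ released after time t + 1 have total squared norm at most 4η. We next remove them exactly.

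**Proposition 5.** *There is $V\in C^\infty(\mathbb R^d)$ such that, for large L:*

(i) *$1-\eta\le|\nabla V|^2\le1+5\eta$, and $\nabla^sV=\tilde O(1)$ for s ≥ 1.*

(ii) *$V(y)-\langle w,y\rangle=\tilde O(R_0/\gamma^2)$ and $\langle y,\nabla V(y)-w\rangle=\tilde O(R_0/\gamma^2+|y|/\gamma)$.*

(iii) *If t ≥ 0 is an integer and $|y_z|<1/2$ whenever $T_z>t$, then $V=V\circ P_{t+1}$ near y.*

*Proof.* Let $\hat y_z:=y_z/\gamma-\psi(y_z/\gamma)$. Put $\theta_z:=0$ if $T_z=1$, and otherwise

$$\theta_z(y):=\chi_{1/2,1}\Big(\sum_{T_{z'}\ge T_z-1}\hat y_{z'}^2\Big).$$

Define $\Psi_z(y):=y_z-\theta_z(y)\psi(y_z)$ and $V:=V_D\circ\Psi$.

The map $y\mapsto\hat y$ acts coordinatewise, and $\chi_{1/2,1}(|\cdot|^2)$ has derivatives bounded independently of the dimension. So $\nabla^s\theta_z=O(\gamma^{-s})$. Since $V_D$ depends locally on $\tilde O(1)$ coordinates, we get $\nabla^sV=\tilde O(1)$. Since $\|\Psi(y)-y\|_\infty\le1$, we also get

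$$\nabla V=\hat\xi+\tilde O(1/\gamma),\qquad \hat\xi_z(y):=\big(1-\theta_z(y)\psi'(y_z)\big)\xi_z(y). \tag{10}$$

This gives the upper bound in (i). It also gives the lower bound if all $\theta_z(y)$ vanish.

Otherwise let t + 2 be the least $T_z$ with $\theta_z(y)>0$. Then $0\le t\le N-1$ and $\|y-P_ty\|_\infty\le2\gamma$. As ξ has scale $\gamma^2$,

$$P_{t+1}\hat\xi(y)=P_{t+1}\xi(y)=P_{t+1}\xi(P_ty)+\tilde O(1/\gamma).$$

Proposition 4(iii) completes the proof of (i).

The first estimate in (ii) follows from Proposition 4(i). The vector $\hat\xi-w$ is bounded and has $\tilde O(1)$ nonzero entries, all at coordinates with $|y_z|<R_0/\gamma^2$. With (10), this proves the second estimate.

Near a point as in (iii), $\hat y_z=0$ whenever $T_z>t$. So no $\theta_z$ depends on these coordinates. For $T_z\ge t+2$ we have $\theta_z=1$ and $\Psi_z=0$. Thus $\Psi=\Psi\circ P_{t+1}$ near the point. □

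## 6. The Lower Bound

**Theorem 6.** *Let r ≥ 1, κ > 1, and $\delta_0>0$. For all sufficiently large M, every $n\ge M^4$, and every randomized local algorithm on $\mathbb R^n$, there is $g\in C^\infty(\mathbb R^n)$ such that:*

(i) *g is coercive and κ-Lipschitz, $g\ge-4$, and $1/2<g(0)\le1$;*

(ii) *$|\nabla g|\ge1$ wherever $g\ge-2$, and $|\nabla^{r+1}g|\le M^r$ everywhere;*

(iii) *with probability at least 2/3, $g>1/2$ at each of the first $M^{1-\delta_0}$ queries.*

*Each of the constraints $g\le0$ and $g=0$ satisfies B1–B3. In particular, $Q_r(\kappa,M)\ge M^{1-\delta_0}$.*

*Proof.* Choose $\delta<\min\{\delta_0/8,\,1/10\}$. Next choose m so that η is small in terms of κ, as required below. Then choose $D\ge m/\delta$.

Take the largest L in Proposition 2 with $R_0\le M$. Then $M/R_0$ is bounded. Since

$$\frac{D-m}{D(1+3\delta)+3\delta}\ge1-7\delta,$$

we have $N\ge M^{1-\delta_0}$ for large M. Also $N,d\le M$ for large M. In what follows, the constants in $O(\eta)$ are absolute, and o(1) refers to $M\to\infty$.

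*The constraint.* Let U be an n × d matrix with orthonormal columns. Put $S:=R_0/\gamma$, $\bar w:=Uw$, and

$$u(x):=\frac{V(SU^{\mathsf T}x)}S,\qquad G(x):=1+|x|^2-2\chi_{1,2}(\eta|x|)\,u(x).$$

On the ball $|x|\le2/\eta$, Proposition 5 gives, uniformly,

$$u=\langle\bar w,x\rangle+o(1),\qquad \langle x,\nabla u\rangle=\langle\bar w,x\rangle+o(1),\qquad |\nabla u|^2=1+O(\eta).$$

For $|x|\le1/\eta$ it follows that $|\nabla G|^2/4=|x-\nabla u|^2=G+O(\eta)$. For $|x|\ge1/\eta$ we have $G=|x|^2(1+O(\eta))$ and $|\nabla G|=2|x|(1+O(\eta))$. Hence, for an absolute constant C,

$$\sigma:=1-C\eta\le|\nabla\sqrt G|\le1+C\eta\qquad\text{wherever } G\ge1/32.$$

We choose η so that $\sigma\ge1/2$ and $1+C\eta\le\kappa\sigma$.

Let Θ be a smooth nonnegative function that is constant for $s\le1/32$, equals $\sqrt s$ for $s\ge1/16$, and satisfies $0\le\Theta'(s)\le1/(2\sqrt s)$ for s > 0. Set

$$g(x):=4\left[\Theta\big(G(x/(4\sigma))\big)-\tfrac45\right].$$

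Then $g(0)=4/5+o(1)$, and $g(x)\ge-2$ implies $G(x/(4\sigma))>1/16$. This proves (i) and the first part of (ii). The chain rule gives $\nabla^{r+1}g=\tilde O(S^r)$. As $S\le M/\gamma$, its norm is at most $M^r$ for large M.

*The queries.* Choose U uniformly at random. We may regard the algorithm as querying G, since the germ of G determines that of g. Consider a simulated run in which the k-th query $x_k$, for $k\le N$, is answered with V replaced by $V\circ P_k$. If necessary, extend the algorithm arbitrarily to such answers.

In this run, $x_k$ depends only on the seed and on the columns $U_z$ with $T_z\le k-1$. Conditionally on these, every other column is uniform on the unit sphere of a subspace of dimension at least n − d. If $|x_k|\le2/\eta$ and $T_z\ge k$, Chebyshev's inequality bounds the conditional probability of $|S\langle U_z,x_k\rangle|\ge1/2$ by

$$\frac{16S^2}{\eta^2(n-d)}.$$

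There are at most Nd such events. Since $NdS^2\le M^4/\gamma^2$, none occurs with probability $1-o(1)$.

Suppose that none occurs. For $|x_k|\le2/\eta$, Proposition 5(iii) shows that the simulated answer is the true one. For $|x_k|>2/\eta$, the answer does not involve V. So the simulated and true runs coincide.

The coordinates supporting w have release time N + 1. Hence each query in the ball satisfies $|\langle\bar w,x_k\rangle|\le\sqrt m/(2S)=o(1)$. Thus $G(x_k)\ge1-o(1)$ for all $k\le N$, and the corresponding values of g exceed 1/2. By averaging, some fixed U satisfies (iii). □

**Remark 1.** The objective plays no role in Theorem 6. The bound therefore applies to every local implementation of the algorithm models of [5] that start from an infeasible point, whatever the rule for the penalty parameter. Letting M grow shows that B1 and B2 alone allow no dimension-free bound for any κ > 1.

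The theorem also shows that the lower bound of [2] needs almost no spread in the gradient norms.

**Corollary 7.** *Fix r ≥ 1, κ > 1, and δ > 0. Consider the κε-Lipschitz functions f with H-Lipschitz r-th derivative and $f(0)-\inf f\le\Delta$. Put $T:=\Delta H^{1/r}\varepsilon^{-(r+1)/r}$. For sufficiently large T and $n\ge T^4$, a randomized local algorithm that finds a point with $|\nabla f|\le\varepsilon$, with probability at least 1/2 on each such function, needs at least $T^{1-\delta}$ queries.*

*Proof.* Put $\varepsilon':=\sqrt\kappa\,\varepsilon$. Apply Theorem 6 with $\sqrt\kappa$, δ/2, and $M:=(\Delta/5)H^{1/r}(\varepsilon')^{-(r+1)/r}$. Take $f(x):=(\Delta/5)\,g(5\varepsilon'x/\Delta)$. □

## 7. An Accelerated Algorithm Model

We now prove the upper bound in (1). The method tries to repeat its latest displacement, as in the pattern moves of Hooke and Jeeves [7], and does so at every dyadic scale. When a trial fails, the path must turn. The analysis uses the familiar principle that a path of controlled length cannot turn much at many scales (compare [8]).

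Recall that $\mu=1/(4M)$. A call at level j reduces v by at least $2^j\mu$. It also returns a *charge*, which exceeds its number of queries by at least 2. The entire computation stops as soon as a query finds $v\le1/2$.

**Algorithm Model $\mathcal A_j$.**

*Data.* A point x with $v(x)\le1$.

*Step 0.* If j = 0, make one basic step from x and return the result with charge 8.

*Step 1.* Run $\mathcal A_{j-1}$ from x, obtaining y with charge $b_1$. Put $k:=\lceil b_1/8\rceil$ and $z:=2y-x$. Query y and z.

*Step 2.* If $v(z)\le v(y)-(2^{j-1}-k)\mu$, make k basic steps from z and return the result with charge $b_1+k+2$.

*Step 3.* Otherwise run $\mathcal A_{j-1}$ from y, obtaining a point with charge $b_2$. Return this point with charge $b_1+b_2$.

**Theorem 8.** *Under B1–B3, the call $\mathcal A_J$ from the origin with $J:=\lceil\log_2(2M)\rceil$ finds a point with $v\le1/2$ in at most $C\kappa M/\sqrt{\log M}$ queries, where C is an absolute constant.*

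*Proof.* All charges are at least 8, so $k\le b_1/4$ and $k+2\le b_1/2$. By induction, a charge at level j is at most $8\cdot2^j$. Thus $k\le2^{j-1}$, and $v(z)\le v(y)\le1$ in Step 2. All basic steps are therefore legitimate, and the claimed decrease and query count follow by induction.

To a completed call at level j, with displacement p and charge b, assign

$$a:=\frac{|p|}{2^j\mu},\qquad c:=\frac b{2^j},\qquad \Phi:=a^2+c^2+24c.$$

Subscripts 1 and 2 refer to its subcalls.

If the call ends at Step 2, then $a\le a_1+c_1/4$ and $c\le3c_1/4$. If it ends at Step 3, then $a\le(a_1+a_2)/2$ and $c=(c_1+c_2)/2$. Hence $a+c\le10$ for every call. In the first case,

$$\Phi_1-\Phi\ge-5c_1+6c_1\ge c^2/8.$$

In the second case the test has failed, so $v(y+p_1)-v(y+p_2)>k\mu$. By B2, $|p_1-p_2|\ge k\mu/\kappa$. The parallelogram identity now gives

$$\frac{\Phi_1+\Phi_2}2-\Phi\ \ge\ \frac{c_1^2}{256\kappa^2}+\frac{(c_1-c_2)^2}4\ \ge\ \frac{c^2}{512\kappa^2}.$$

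Starting from a completed call at level j, descend to level 0, choosing uniformly among the subcalls at each stage. The expected value of c does not decrease. By Jensen's inequality, the expected value of Φ increases at each stage by at least $c^2/(512\kappa^2)$, where c belongs to the initial call. Since $\Phi\le260$ at level 0, we obtain

$$c\le365\kappa/\sqrt j. \tag{11}$$

If $\mathcal A_J$ is completed, it reduces v by at least $2^J\mu\ge1/2$, and (11) proves the theorem. If it stops early, there is at most one unfinished call at each level. Apart from its unfinished subcall, such a call at level j ≥ 1 has used at most 3/2 times the charge of a completed call at level j − 1. The total number of queries is then

$$O\Big(1+\kappa\sum_{j=1}^J2^j/\sqrt j\Big)=O(\kappa2^J/\sqrt J). \qquad\square$$

**Remark 2.** By Theorem 8, a lower bound proportional to M under B1–B3 requires κ to grow at least like $\sqrt{\log M}$. Theorems 6 and 8 together give $\log Q_r(\kappa,M)/\log M\to1$ for every fixed κ > 1. They do not determine the subpolynomial factor, and the lower bound is not claimed in dimensions below $M^4$.
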